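# Fully Dynamic Regularized Coverage: A Quarter of the Poisson Profit Is Optimal with Polylogarithmic Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for maximizing a submodular utility $f$ minus a modular cost $\ell$ usually have the form $\rho f(O)-\ell(O)$, which is vacuous when costs consume most of the utility. We ask instead for a fixed fraction of a profit. Our benchmark, the *Poisson profit*, is the optimum of the standard concave program for coverage. It can be smaller than the optimal profit, but it is attainable offline up to a factor $1-\epsilon$ and is positive whenever any profit is possible. For weighted coverage functions under a cardinality constraint $k$, we maintain a $1/4-\epsilon$ fraction of it in expectation against oblivious insertions and deletions. The algorithm uses $\mathrm{poly}(\log n,\log k,1/\epsilon)$ amortized value queries, where $n$ bounds the number of active elements. For large enough $k$, any constant above $1/4$ requires $n^{\Omega(1)}$ amortized queries. If a point may be counted up to $r$ times, the benchmark remains attainable offline, but the barrier falls to $(r+1)^{-(r+1)/r}$. Thus costs create an unbounded gap between offline and dynamic guarantees.

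## 1 Introduction

Many selection tasks ask for a small set of items whose utility justifies its price. Regularized submodular maximization models them by maximizing the profit $F(S)=f(S)-\ell(S)$ over sets of size at most $k$. The optimal profit is NP-hard to approximate within any constant, even for coverage utilities (Feige et al., 2013). Most algorithms therefore promise $F(S)\ge\rho f(O)-\ell(O)$ for an optimal set $O$.

Anonymous (2027) recently obtained such a guarantee under insertions and deletions. Their algorithm, BatchReg, achieves $\rho=(3-\sqrt5)/2-\epsilon$ with polylogarithmically many amortized queries, and it is evaluated on maximum coverage. The purpose of such an algorithm is to replace recomputation without losing much profit. The coefficient $\rho$ does not measure that loss, because $\rho f(O)-\ell(O)$ can be negative when a large profit is available.

We measure the loss against a profit that recomputation can deliver. For $z\ge0$, let $Z(z)$ contain each element $i$ independently with probability $1-e^{-z_i}$, and write $|z|=\sum_i z_i$. For the active set $V_t$, define

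$$G(z)=\mathbb E f(Z(z)),\qquad \Pi(z)=G(z)-\ell\cdot z,\qquad P_t=\max\{\Pi(z):z\in\mathbb R_{\ge0}^{V_t},\ |z|\le k\}.\tag{1}$$

We call $P_t$ the *Poisson profit*. It is at most the optimal profit. For coverage functions, an offline algorithm attains $(1-\epsilon)P_t$, while guaranteeing $(1+\epsilon)P_t$ is NP-hard already at zero cost (Feige, 1998).

Let $v_i$ be the successive marginal gains along any ordering of a feasible set $O$. Since $f(S)\ge\sum_{i\in S}v_i$ for $S\subseteq O$,

$$P_t\ge\sum_{i\in O}\max_{0\le s\le1}\{(1-e^{-s})v_i-s\ell_i\}\ge\max_{0\le s\le1}\{(1-e^{-s})f(O)-s\ell(O)\}.\tag{2}$$

The last expression includes the usual offline guarantee $(1-1/e)f(O)-\ell(O)$, and it can be far below $P_t$. For example, take $k$ disjoint sets, the $i$th having utility $i$ and cost $i-1$. The choice $z_i=1/i$ gives $P_t\ge\frac12\ln k$. The last expression is at most $\max_s\{s|O|-(s|O|)^2/6\}\le3/2$ for every $O$.

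**Our Contributions.** We determine the optimal fraction of $P_t$ for coverage utilities. All results count exact value queries and assume an oblivious update sequence.

- For weighted coverage functions, our algorithm HalfReg maintains expected profit at least $(1/4-\epsilon)P_t$ with $\mathrm{poly}(\log n,\log k,1/\epsilon)$ amortized queries (Theorem 5.7). Neither bound depends on the profit margins.
- For large enough $k$, expected profit $(1/4+\epsilon)P_t$ requires $n^{\Omega(1)}$ amortized queries. For $r$-fold coverage, the same holds with $1/4$ replaced by $(r+1)^{-(r+1)/r}$, which tends to zero (Theorem 6.3).
- The known $1/2$ barrier for dynamic maximization without costs holds already for weighted coverage functions (Corollary 6.4).

The guarantee $P_t/4$ is incomparable with that of BatchReg. Running both algorithms gives both guarantees.

**Technical Overview.** Threshold algorithms inflate costs by a common factor, which commits them to one profit margin. We instead buy fractional amounts at their actual cost until no purchase is profitable, and then keep half of every purchase. Overlap among the purchases makes the retained half profitable, and the same overlap bounds the optimum from above. The two bounds differ by a factor of four.

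Errors must now be small relative to profit, which may be a tiny part of utility. We obtain this precision by sampling at many rates and measuring intersections of the samples. To withstand deletions, we repeatedly draw logarithmically many candidates and process the one on which the analysis relies least.

The lower bound hides disjoint useful sets among random subsets of nested regions. The two resulting profits are the two sides of Hardy's inequality. Large exact queries could expose the hidden sets, so we conceal their answers with a random coverage function of negligible total weight.

## 2 Related Work

**Regularized Submodular Maximization.** The offline coefficient $1-1/e$ is due to Sviridenko et al. (2017); see also Harshaw et al. (2019) and Feldman (2021). Kazemi et al. (2021) and Nikolakaki et al. (2021) give threshold algorithms for streams. Feige et al. (2013) study offline guarantees that give each element its own margin, as in (2). The concavity of $G$ for sums of matroid rank functions is due to Dughmi et al. (2011).

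Our halving rule is related to the "twice the index" prices of Blum et al. (2011) and to online packing with convex costs (Azar et al., 2016). The constant $(r+1)^{(r+1)/r}$ appears in Huang and Kim (2015) for irrevocable online allocation with polynomial production costs. Our lower bound lets the algorithm keep every element and revise every decision.

**Fully Dynamic Submodular Maximization.** The model was introduced by Lattanzi et al. (2020) and Monemizadeh (2020). We borrow layered rebuilding and the retention of deleted elements from Lattanzi et al. (2020), Banihashem et al. (2023), and Anonymous (2027).

Chen and Peng (2022) prove the $1/2$ barrier for general monotone submodular functions. We use their tree-shaped update sequence and the nested coverage construction of Feldman et al. (2020). Chen and Peng neutralize large queries by truncation, which does not preserve coverage. Our substitute uses the partial identification argument of Wigderson and Yehudayoff (2012). The function class can matter: under bounded recourse, coverage admits a better efficient approximation than general submodular functions (Fu et al., 2026).

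## 3 Preliminaries

Write $f(i\mid S)=f(S\cup\{i\})-f(S)$. Costs are nonnegative, and $\ell(S)=\sum_{i\in S}\ell_i$.

**Definition 3.1 (Coverage).** Let $U$ be a finite set with a nonnegative measure $\mu$, and let each element $i$ have a set $A_i\subseteq U$. With $A(S)=\bigcup_{i\in S}A_i$, the function $f(S)=\mu(A(S))$ is a *weighted coverage function*.

This class includes facility location, probabilistic coverage, and influence spread in the independent cascade and linear threshold models (Kempe et al., 2003). Integrals over points are taken with respect to $\mu$. With the *intensity* $u_z=\sum_i z_i\mathbf 1_{A_i}$, we have $G(z)=\int(1-e^{-u_z})$, so $\Pi$ is concave.

**Definition 3.2 ($r$-fold coverage).** Give each point $\omega$ a capacity $r_\omega\in\{1,\dots,r\}$. Then $f(S)=\int\min\{r_\omega,|\{i\in S:\omega\in A_i\}|\}$ is an *$r$-fold coverage function*.

Such a function is a nonnegative combination of matroid rank functions, so $\Pi$ is again concave (Dughmi et al., 2011).

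The update sequence starts from the empty set and is fixed in advance. A reinserted item counts as a new element. The algorithm knows $k$, a bound $n\ge2$ on $|V_t|$, and the cost of each inserted element. It accesses $f$ only through exact value queries. A query may contain any elements inserted so far, including deleted ones. Expected amortized complexity $Q$ means that the first $t$ updates use at most $Qt$ queries in expectation, for every $t$.

Fix $\epsilon\in(0,1/4)$ and put $\eta=\epsilon/6$. Let $b_i=F(\{i\})$ and $B_t=\max\{0,\max_{i\in V_t}b_i\}$. Call $i$ *admissible* if $b_i>0$ and $b_i\ge\eta f(\{i\})/n$. Let $P_t'$ be the maximum in (1) using only admissible elements.

For $|z|\le k$, the procedure Round$(z)$ makes $k$ independent draws and returns the set of elements drawn. Each draw is $i$ with probability $z_i/k$ and is empty with the remaining probability.

**Lemma 3.3.** *For every normalized monotone submodular $f$, we have $\mathbb E F(\mathrm{Round}(z))\ge\Pi(z)$ and $P_t'\ge P_t-\eta B_t$. For $r$-fold coverage, an offline algorithm obtains expected profit at least $(1-\epsilon)P_t$ with $\mathrm{poly}(n,k,1/\epsilon)$ queries.*

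## 4 Algorithms for Dynamic Regularized Coverage

In Sections 4 and 5, $f$ is a weighted coverage function. We first replace the cardinality constraint by a price $\tau$ per unit, and then combine different prices. Appendix A specifies the parameters $J,K,m,I,\Gamma$, all of which are $\mathrm{poly}(\log n,\log k,1/\epsilon)$.

### 4.1 Algorithm for a Fixed Price

The instance for $\tau>0$ *registers* the admissible elements with $\tau<b_i\le k\tau/\eta$ and ignores all other updates. Registered elements satisfy $f(\{i\})\le W\tau$, where $W=nk/\eta^2$. Put $\Pi_\tau(z)=\Pi(z)-\tau|z|$. Let $P^\tau$ be its maximum over all $z\ge0$ supported on active registered elements.

**Pieces and States.** Each registered element $i$ has $K$ distinct *pieces* $(i,s)$. There are $\lceil2/\eta\rceil$ pieces of each size $s\in\{1,1/2,\dots,2^{-J}\}$.

A *state* is a list of pieces, each marked accepted or rejected and given a nonnegative weight. Its vector $z$ records the total accepted size of each element, including elements that have since been deleted. Its *pool* consists of the pieces of active registered elements that are not in the list.

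**Piece Selection.** The procedure Estimate$(i,z)$ of Appendix A.2 returns two numbers. The first, $\hat g$, approximates $\partial_iG(z)$. The second, $\hat h$, measures how much the analysis relies on a unit of element $i$.

**Algorithm 1:** Reduce$(\Sigma,b)$, applied to a copy of the state $\Sigma$

1. If the pool has at most $b$ pieces, return $\Sigma$.
2. Draw $m$ pieces independently and uniformly from the pool. Let $z$ be the vector of $\Sigma$.
3. For each draw $(i,s)$, independently compute $(\hat g,\hat h)=\mathrm{Estimate}(i,z+s\mathbf 1_i)$. If $\hat g\ge\ell_i+\tau$, mark the draw accepted with weight $s\hat h$. Otherwise mark it rejected with weight zero.
4. Append one draw of least weight to $\Sigma$, and go to line 1.

We call each iteration a *step*. Unchosen pieces stay in the pool.

**Insertions and Deletions.** Let $T=\lceil\log_2n\rceil$. The instance keeps states $\Sigma_0,\dots,\Sigma_T$, initially empty. The state $\Sigma_T$ always stays empty.

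**Algorithm 2:** processing the instance's $c$th update

1. Apply the update to the active set.
2. For $j=T-1,\dots,0$: if $2^j$ divides $c$, set $\Sigma_j\leftarrow\mathrm{Reduce}(\Sigma_{j+1},\Gamma2^j)$.
3. Compute the *final state* $\mathrm{Reduce}(\Sigma_0,0)$.
4. Let $z$ be its vector and $z^\circ$ the restriction of $z$ to active elements. Set $x^\tau=z^\circ/2$.

### 4.2 Choosing the Price

HalfReg maintains an instance for each $\tau=2^j$, $j\in\mathbb Z$, created when first needed. Each element is registered in at most $I$ instances.

**Algorithm 3:** the output at time $t$

1. If $B_t=0$, return $\varnothing$.
2. Consider the at most $I$ prices in $[\eta B_t/k,2B_t)$, and let $\tau_0$ be the smallest.
3. If $|x^{\tau_0}|\le k$, set $x=x^{\tau_0}$.
4. Otherwise find adjacent prices with $|x^\tau|>k\ge|x^{2\tau}|$. Let $x$ be the convex combination of these two vectors with $|x|=k$.
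5. Return the more profitable of Round$(x)$ and the best active singleton.

The pair in line 4 exists because the largest price is at least $B_t$, so its vector is zero.

## 5 Theoretical Analysis

This section gives the chain of inequalities, and Appendix B proves them. Put

$$\Lambda=4\ln(1/\eta),\qquad \varphi(u)=1-e^{-u/2},\qquad H(z)=\int\varphi(u_z)^2.$$

The reason for halving is the identity

$$G(z/2)-\tfrac12G(z)=\tfrac12H(z).\tag{3}$$

If purchases $z$ merely pay for themselves, then $z/2$ earns at least $H(z)/2$. If no further purchase is profitable, duality bounds the optimum by $2H(z)$.

Since $H$ is quadratic at low intensity, the estimation error at a point must vanish with its intensity. The first lemma provides this.

**Lemma 5.1.** *Let $z_i\ge2^{-J}$, $u=u_z$, and $A'=A_i\cap\{u\le\Lambda\}$. Estimate$(i,z)$ makes $\mathrm{poly}(\log n,\log k,1/\epsilon)$ queries and returns $\hat g,\hat h\in[0,f(\{i\})]$. With probability at least $1-\eta/(2nKmI)$,*

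$$\int_{A'}e^{-(1+\eta)u}\le\hat g\le\int_{A_i}\big(e^{-u}+\eta ue^{-u/2}\big),\tag{4}$$

$$\frac{\eta^8}{2}\int_{A'}u\le\hat h\le2\int_{A_i}ue^{-u/2}.\tag{5}$$

Fix a time and a price. Call the final state *accurate* if (4) and (5) held in every evaluation made during the steps that produced its list. Rejected pieces then bound the optimum, and accepted pieces bound the cost.

**Lemma 5.2.** *An accurate final state satisfies $P^\tau\le2(1+3\eta)^2H(z)+\eta\tau$.*

**Lemma 5.3.** *An accurate final state satisfies $\Pi_\tau(z^\circ/2)\ge(\frac12-4\eta)H(z^\circ)$.*

It remains to compare $H(z^\circ)$ with $H(z)$. Let $w_{\rm all}$ be the total weight of the final state, and let $w_{\rm del}$ be the part belonging to deleted elements.

**Lemma 5.4.** *With probability at least $1-\eta/I$,*

$$w_{\rm del}\le\frac{\eta^{10}}{32}(w_{\rm all}+\tau).\tag{6}$$

**Lemma 5.5.** *If the final state is accurate and satisfies (6), then $H(z^\circ)\ge(1-5\eta)H(z)-\eta\tau$.*

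Together, these lemmas give the guarantee for one price.

**Theorem 5.6.** *At each fixed time, $\Pi_\tau(x^\tau)\ge(\frac14-5\eta)P^\tau-\eta\tau$ with probability at least $1-2\eta/I$.*

Concavity lets us mix adjacent prices, which yields the algorithmic result.

**Theorem 5.7.** *For every weighted coverage function and oblivious update sequence, HalfReg maintains $S_t\subseteq V_t$ with $|S_t|\le k$ and*

$$\mathbb E F(S_t)\ge(1/4-\epsilon)P_t$$

*at every time $t$. Its amortized query complexity is $\mathrm{poly}(\log n,\log k,1/\epsilon)$ on every execution.*

## 6 Lower Bounds

**Update Sequence.** Fix positive integers $r,D,L$, costs $\ell^{(1)},\dots,\ell^{(L)}$, and numbers $1=a_1>\dots>a_{L+1}>0$. Put $p_j=1-a_{j+1}/a_j$ and $\lambda_j=\ln(a_j/a_{j+1})$. All of these stay constant as a further parameter $d$ grows.

Take a complete $d$-ary tree with its root at depth $1$ and its leaves at depth $L$. A node $v$ at depth $j$ owns a block $\mathcal B_v$ of $n_j=d^{L+1-j}$ *labels*. Each label is carried by $D$ elements of cost $\ell^{(j)}$.

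Traverse the tree depth first, inserting a node's elements on entry and deleting them on exit. There are $N=2DLd^L$ updates and at most $2Dd^L$ active elements. The *time of a leaf* is the moment its last element has been inserted.

**Utility.** Give each label $c$ at depth $j$ an independent Bernoulli$(p_j)$ variable $\xi_c$, and let $(U,\mu)$ be their probability space. For each nonroot node $w$ with parent $v$, choose a *hidden label* $o(w)\in\mathcal B_v$ independently and uniformly. Define

$$Y_{\rm root}=U,\qquad Y_w=Y_v\cap\{\xi_{o(w)}=0\}.$$

An element with label $c\in\mathcal B_v$ covers $Y_v\cap\{\xi_c=1\}$. Let $f_o$ be the resulting function when all capacities equal $r$.

Let $h=\lfloor2\log_2N\rfloor$, and let $\mathcal C$ consist of all nonempty sets of at most $h$ elements. Choose $\theta$ uniformly from $[0,N^{-h-1}]^{\mathcal C}$. The utility is

$$f=f_o+\nu_\theta,\qquad \nu_\theta(X)=\sum_{C\in\mathcal C}\theta_C\,\mathbf 1[X\cap C\ne\varnothing].$$

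It is an $r$-fold coverage function, and $0\le\nu_\theta\le1/N$.

At the time of a leaf with path $v_1,\dots,v_L$, call a set of active elements *uninformed* if it avoids the labels $o(v_2),\dots,o(v_L)$. Write $g(u)=\mathbb E\min\{r,\mathrm{Poisson}(u)\}$.

**Lemma 6.1.** *At the time of a leaf, there are active labels, one at each depth $j$, that cover disjoint sets of measures $a_j-a_{j+1}$. An uninformed set $S$ with $s_j$ elements at depth $j$ satisfies*

$$f_o(S)\le\int_0^1g(u(x))\,dx,\qquad u(x)=\sum_{j\le L:\,a_j\ge x}s_j\lambda_j.$$

**Lemma 6.2.** *Suppose an algorithm outputs sets of size at most a constant $k_0$ and has expected amortized complexity at most $d^{1/4}$ on these instances. At the time of a uniformly random leaf, its output is uninformed with probability $1-o(1)$ as $d\to\infty$.*

We choose the costs from a nearly extremal function for Hardy's inequality (Hardy et al., 1952).

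**Theorem 6.3.** *For every integer $r\ge1$ and every $\epsilon>0$, there are $\gamma>0$, $k_0$, and $n_0$ such that the following holds for $k\ge k_0$ and $n\ge n_0$. Suppose a randomized algorithm guarantees*

$$\mathbb E F(S_t)\ge\big((r+1)^{-(r+1)/r}+\epsilon\big)P_t$$

*at every time, on all $r$-fold coverage instances with at most $n$ active elements. Then its expected amortized query complexity is at least $n^\gamma$.*

For $r=1$, this matches Theorem 5.7. A different choice of the $a_j$ handles zero costs.

**Corollary 6.4.** *For every $\epsilon>0$, there are $k$ and $\gamma>0$ such that, for large $n$, maintaining an expected $(1/2+\epsilon)$-approximation to weighted maximum $k$-coverage requires $n^\gamma$ expected amortized value queries.*

## 7 Conclusion

With polylogarithmic amortized query complexity, the optimal fraction of the Poisson profit is $1/4$ for weighted coverage. No positive constant works for all $r$-fold coverage functions, although their benchmark is attainable offline. Our bounds concern queries rather than running time, and the powers of $1/\epsilon$ are large. We have not shown that $(r+1)^{-(r+1)/r}$ is attainable for $r\ge2$.

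## References

- Anonymous. Fully dynamic regularized submodular maximization with polylogarithmic update. Submitted to ICLR, 2027.
- Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. FOCS, 2016.
- K. Banihashem, L. Biabani, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh. Dynamic constrained submodular optimization with polylogarithmic update time. ICML, 2023.
- A. Blum, A. Gupta, Y. Mansour, and A. Sharma. Welfare and profit maximization with production costs. FOCS, 2011.
- X. Chen and B. Peng. On the complexity of dynamic submodular maximization. STOC, 2022.
- S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. STOC, 2011.
- U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.
- U. Feige, N. Immorlica, V. Mirrokni, and H. Nazerzadeh. PASS approximation: A framework for analyzing and designing heuristics. Algorithmica, 2013.
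- M. Feldman. Guess free maximization of submodular and linear sums. Algorithmica, 2021.
- M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. STOC, 2020.
- S. Fu, Q. Zhang, and D. Tao. A sharp barrier of consistent submodular maximization. arXiv:2609.09986, 2026.
- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- G. Hardy, J. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.
- C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity. ICML, 2019.
- Z. Huang and A. Kim. Welfare maximization with production costs: A primal dual approach. SODA, 2015.
- E. Kazemi, S. Minaee, M. Feldman, and A. Karbasi. Regularized submodular maximization at scale. ICML, 2021.
- D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.
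- S. Lattanzi, S. Mitrović, A. Norouzi-Fard, J. Tarnawski, and M. Zadimoghaddam. Fully dynamic algorithm for constrained submodular optimization. NeurIPS, 2020.
- M. Monemizadeh. Dynamic submodular maximization. NeurIPS, 2020.
- S. Nikolakaki, A. Ene, and E. Terzi. An efficient framework for balancing submodularity and cost. KDD, 2021.
- M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. Mathematics of Operations Research, 2017.
- A. Wigderson and A. Yehudayoff. Population recovery and partial identification. FOCS, 2012.

## Appendix A: Additional Algorithm Details

### A.1 Parameters

Recall that $\eta<1/24$ and $W=nk/\eta^2$. Set

$$J=\lceil\log_2(2nW^2/\eta)\rceil,\qquad K=(J+1)\lceil2/\eta\rceil,\qquad m=\lceil\log_2(1+2nKW)\rceil,$$

$$I=\lceil\log_2(2k/\eta)\rceil,\qquad \Gamma=\lceil128\,IKm^2\eta^{-11}\rceil.$$

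### A.2 The Procedure Estimate

The estimator telescopes over sampling rates, in the spirit of multilevel Monte Carlo (Giles, 2008). One *trial* independently draws:

- two copies $Z_j,Z_j'$ of $Z(2^jz)$ for each $0\le j<J$;
- one copy $Z_J=Z_J'$ of $Z(2^Jz)$;
- one copy $Z_*$ of $Z(z)$.

Put $\alpha_j=2^{-j-1}$ for $j<J$ and $\alpha_J=2^{-J}$. Define functions $U\to[0,1]$ by

$$\pi=\sum_{j=0}^J\alpha_j\mathbf 1_{A(Z_j)\cap A(Z_j')},\qquad \pi'=\pi\,\mathbf 1_{U\setminus A(Z_*)}.$$

The trial returns $\int_{A_i}(1-\pi)$ and $\int_{A_i}\pi'$. This takes $O(J)$ queries, because

$$\mu\big((A_i\setminus A(S))\cap A(X)\cap A(X')\big)=f(i\mid S)-f(i\mid S\cup X)-f(i\mid S\cup X')+f(i\mid S\cup X\cup X').$$

Average $\lceil10(J+2)\eta^{-14}\rceil$ independent trials. Return the coordinatewise median of $O(\log(2nKmI/\eta))$ independent averages as $(\hat g,\hat h)$.

## Appendix B: Omitted Proofs

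We treat the benchmark and the estimator first, then the algorithm, and finally the lower bounds.

### B.1 The Benchmark and the Estimator

**Proof of Lemma 3.3.** Let $\psi(j)$ be the expected utility after $j$ draws of Round. Submodularity makes $\psi$ concave. A Poisson$(k)$ number of draws produces $Z(z)$, so Jensen's inequality gives $G(z)\le\psi(k)$. Element $i$ is selected with probability at most $z_i$. This proves the first claim.

The function $G$ is subadditive. Hence zeroing coordinate $i$ lowers $\Pi$ by at most $\sup_s\{(1-e^{-s})f(\{i\})-s\ell_i\}$. This quantity is zero if $b_i\le0$. Otherwise, with $y=b_i/f(\{i\})$, it equals

$$f(\{i\})\big(y+(1-y)\ln(1-y)\big)\le yb_i.$$

For an inadmissible element it is therefore at most $\eta B_t/n$. Summing proves the second claim.

On admissible elements, $f(i\mid Z(z))-\ell_i$ is an unbiased estimate of $\partial_i\Pi(z)$ with absolute value at most $nB_t/\eta$. When $\Pi$ is concave, projected stochastic gradient ascent thus finds a feasible $z$ with $\mathbb E\Pi(z)\ge P_t'-\eta B_t$ in polynomially many queries. The best of Round$(z)$, the singletons, and $\varnothing$ has expected profit at least $\max\{B_t,P_t-2\eta B_t\}\ge P_t/(1+2\eta)$. ∎

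**Proof of Lemma 5.1.** Fix a point of $A_i$, so that $u\ge2^{-J}$. Put $\sigma_j=1-e^{-2^ju}$. Iterating $\sigma_j=(\sigma_j^2+\sigma_{j+1})/2$ gives $\mathbb E\pi=1-e^{-u}$.

The summands of $\pi$ are independent. Using $\sigma_j\le2^ju$ and $1-\sigma_j\le e^{-u}$, we get

$$\operatorname{Var}\pi=\sum_{j<J}\alpha_j^2\sigma_j^2(1-\sigma_j^2)+\alpha_J^2\sigma_J(1-\sigma_J)\le(J+1)u^2e^{-u}.$$

Also $\mathbb E\pi'=(1-e^{-u})e^{-u}$ and $\operatorname{Var}\pi'\le e^{-u}\mathbb E\pi^2\le(J+2)u^2e^{-u}$.

The standard deviation of an integral is at most the integral of the standard deviations. Fix $E\subseteq A_i$. By Chebyshev's inequality, each averaged integral over $E$ is within $\eta^7\int_Eue^{-u/2}$ of its mean with probability at least $9/10$.

Taking $E=A_i$ gives the upper bounds in (4) and (5). Both integrands, $1-\pi$ and $\pi'$, are nonnegative, so for the lower bounds it suffices to take $E=A'$. On $A'$ we have $e^{-u}\ge\eta^4$, and therefore

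$$e^{-u}-e^{-(1+\eta)u}\ge\eta ue^{-3u/2}\ge\eta^7ue^{-u/2},$$

$$(1-e^{-u})e^{-u}-\eta^7ue^{-u/2}\ge(\eta^6-\eta^7)ue^{-u/2}\ge\tfrac12\eta^8u.$$

Each coordinate of an average thus lies in its required interval with probability at least $4/5$. Taking medians gives the stated probability. ∎

### B.2 Approximation Analysis

Differentiation and $u/2\le e^{u/2}-1$ show that $\int_0^u te^{-t}\,dt\le2\varphi(u)^2$. The integral equals $\max_v\{1-e^{-v}-e^{-u}v\}$. Hence, for $u,v\ge0$ and $0\le q\le1$,

$$1-e^{-v}-qv\le2(1-\sqrt q)^2,\qquad \int_0^u te^{-t/2}\,dt\le8\varphi(u)^2.\tag{7}$$

**Proof of Lemma 5.2.** Let $u=u_z$ and $q=e^{-(1+3\eta)u}\mathbf 1[u\le\Lambda/2]$. We claim that every active registered element satisfies

$$\int_{A_i}q\le\ell_i+\tau+2^{1-J}W\tau.\tag{8}$$

All pieces of $i$ occur in the final state. If all were accepted, then $z_i\ge2/\eta>\Lambda/2$, so $q$ vanishes on $A_i$.

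Otherwise let $s$ be the smallest rejected size. Either $s=2^{-J}$, or all pieces of size $s/2$ were accepted, in which case $s\le\eta z_i$. On $A_i$, the intensity $u'$ used to evaluate the rejected piece thus satisfies $u'\le u+s\le(1+\eta)u+2^{-J}$. Wherever $u\le\Lambda/2$, it follows that $u'\le\Lambda$ and $e^{-(1+\eta)u'}\ge q-2^{1-J}$. The rejection and (4) now give (8).

Let $y$ attain $P^\tau$. Since $P^\tau\ge0$, we have $\tau|y|\le G(y)\le nW\tau$. By (8), (7), and the choice of $J$,

$$P^\tau\le\int(1-e^{-u_y}-qu_y)+\eta\tau\le2\int(1-\sqrt q)^2+\eta\tau.$$

Finally, $1-\sqrt q\le(1+3\eta)\varphi(u)$. For $u\le\Lambda/2$ this follows from concavity of $\varphi$. For larger $u$ it follows from $\varphi(u)\ge1-\eta$. ∎

**Proof of Lemma 5.3.** The function $\psi(t)=e^{-t}+\eta te^{-t/2}$ is nonincreasing because $\eta\le1/e$.

Consider an accepted piece $(i,s)$ of an active element. Let $v$ be the intensity of the earlier accepted pieces of active elements. On $A_i$, the piece was evaluated at intensity at least $v+s$. By (4),

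$$s(\ell_i+\tau)\le\int_{A_i}s\,\psi(v+s)\le\int_{A_i}\int_v^{v+s}\psi(t)\,dt.$$

Summing over these pieces and applying (7) gives

$$\ell\cdot z^\circ+\tau|z^\circ|\le G(z^\circ)+8\eta H(z^\circ).$$

Halve this inequality and apply (3). ∎

### B.3 Properties After Dynamic Updates

At a fixed time, the final list is produced by the latest rebuilds of $\Sigma_{T-1},\dots,\Sigma_0$, followed by the final reduction. The rebuild times depend only on the update sequence, and every step uses fresh randomness. We may therefore expose these steps in list order.

Every listed element was active at some moment during the instance's last $2^{T-1}\le n$ updates. Hence there are at most $2nK$ steps.

**Proof of Lemma 5.4.** Call a piece *doomed* if its element has been deleted by the fixed time. By obliviousness, this does not depend on the algorithm's randomness.

A step at level $j$ has a pool larger than $\Gamma2^j$ and is followed by fewer than $2^j$ updates. At most a $K/\Gamma$ fraction of its pool is therefore doomed. The pool of the final reduction has no doomed pieces.

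Condition on the history before a step, and let $w_<$ be the total weight so far. Give a draw of weight $w$ the score

$$Y=\frac{w}{\tau+w_<+w}\in[0,1].$$

The $m$ draws are independent and identically distributed, and the chosen draw has the least score $Y_{\min}$. Put $\beta(y)=\Pr[Y>y]$. A union bound over the chosen index gives

$$\Pr[Y_{\min}>y\text{ and the chosen piece is doomed}]\le\frac{mK}{\Gamma}\beta(y)^{m-1}\le\frac{2mK}{\Gamma}\big(\beta(y)^m+2^{-m}\big).$$

The last inequality follows by considering whether $\beta(y)\ge1/2$. Integrating over $y\in[0,1]$ yields

$$\mathbb E\big[Y_{\min}\mathbf 1[\text{doomed}]\big]\le\frac{2mK}{\Gamma}\big(\mathbb EY_{\min}+2^{-m}\big).$$

Every weight is at most $W\tau$. Along any list, the chosen scores therefore sum to at most $\ln(1+w_{\rm all}/\tau)\le m$. The doomed scores sum to at least $w_{\rm del}/(w_{\rm all}+\tau)$. Summing over the at most $2nK\le2^m$ steps gives

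$$\mathbb E\frac{w_{\rm del}}{w_{\rm all}+\tau}\le\frac{4m^2K}{\Gamma}.$$

Markov's inequality and the choice of $\Gamma$ prove the lemma. ∎

**Proof of Lemma 5.5.** At a fixed point, the accepted pieces covering it divide $[0,u_z]$ into consecutive intervals. A piece of size $s$ occupies $[u'-s,u']$, where $u'$ is the intensity at which it was evaluated. We have

$$su'e^{-u'/2}\le2\int_{u'-s}^{u'}te^{-t/2}\,dt.$$

Thus (5) and (7) give $w_{\rm all}\le32H(z)$.

Put $v=\min\{u_z,\Lambda-1\}$, and let $\Delta$ be the length of the part of $[0,v]$ occupied by deleted pieces. Sizes are at most one, so these pieces have $u'\le\Lambda$. Their values $su'$ sum to at least $\int_0^\Delta t\,dt=\Delta^2/2$. By (5) and (6), with norms in $L^2(\mu)$,

$$\|\Delta/2\|^2\le\eta^{-8}w_{\rm del}\le\eta^2(H(z)+\tau).$$

Now $u_{z^\circ}\ge v-\Delta$, the function $\varphi$ is $\frac12$-Lipschitz, and $\varphi(\Lambda-1)\ge1-\eta$. Hence

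$$(1-\eta)\varphi(u_z)\le\varphi(v)\le\varphi(u_{z^\circ})+\Delta/2.$$

Taking norms gives $\sqrt{H(z^\circ)}\ge(1-2\eta)\sqrt{H(z)}-\eta\sqrt\tau$. The lemma follows from $\max\{a-b,0\}^2\ge a^2-2ab$ for $a,b\ge0$, together with $2\sqrt{H(z)\tau}\le H(z)+\tau$. ∎

### B.4 The Complete Algorithm

**Proof of Theorem 5.6.** At most $2nKm$ evaluations produce the final list. By Lemmas 5.1 and 5.4, it is accurate and satisfies (6) with probability at least $1-2\eta/I$. Lemmas 5.2, 5.3, and 5.5 then give

$$\Pi_\tau(x^\tau)\ge\tfrac14(1-8\eta)(1-5\eta)(1-6\eta)P^\tau-\eta\tau\ge(\tfrac14-5\eta)P^\tau-\eta\tau.\qquad∎$$

**Proof of Theorem 5.7.** If $B_t=0$, then $P_t=0$ and the claim is immediate. Otherwise put $\alpha=1/4-5\eta$.

For a price $\tau$ considered by Algorithm 3, the instance registers every active admissible element with $b_i>\tau$. Elements with $b_i\le\tau$ cannot increase $\Pi_\tau$. Thus $P^\tau\ge P_t'-k\tau$. With probability at least $1-2\eta$, all these prices satisfy

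$$\Pi(x^\tau)\ge\alpha P_t'+\tau\big(|x^\tau|-\alpha k-\eta\big).\tag{9}$$

If $x=x^{\tau_0}$, then $\tau_0<2\eta B_t/k$ gives $\Pi(x)\ge\alpha P_t'-\eta B_t$. Otherwise, concavity and (9) for the two adjacent prices give

$$\Pi(x)\ge\alpha P_t'+\tau k-2\tau(\alpha k+\eta)\ge\alpha P_t'.$$

The output always has profit at least $B_t$. By Lemma 3.3,

$$\mathbb EF(S_t)\ge(1-2\eta)\alpha P_t-2\eta B_t\ge(1-2\eta)\alpha P_t-2\eta\,\mathbb EF(S_t).$$

Hence $\mathbb EF(S_t)\ge(1-4\eta)\alpha P_t\ge(1/4-6\eta)P_t$.

A rebuild at level $j$ starts with at most $(\Gamma+K)2^{j+1}\le4\Gamma2^j$ pieces in its pool. It occurs once every $2^j$ updates of the instance. The final reduction takes at most $\Gamma$ steps. Over all instances, this is $O(I\Gamma T)$ amortized steps per update, each making $m$ calls to Estimate. Registration and output take $O(1)$ further queries. ∎

### B.5 Concealing Large Queries

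We first show that $\nu_\theta$ conceals very small differences even from adaptive exact queries. The interpolation step adapts the argument of Wigderson and Yehudayoff (2012).

**Lemma B.1.** *Let $f_0,f_1$ be normalized functions on the elements of Section 6. Fix a deterministic procedure making fewer than $N^2$ queries. Let $\mathcal E$ be a set of transcripts in which every queried set $X$ satisfies $|f_0(X)-f_1(X)|\le\zeta$. Then*

$$\Pr_\theta[\mathcal E\text{ under }f_1+\nu_\theta]\ge\Pr_\theta[\mathcal E\text{ under }f_0+\nu_\theta]-\zeta N^{O(\log N)}.$$

*Proof.* Put $q=N^2$. Let $\mathcal X$ consist of $\varnothing$ and the queries of a transcript in $\mathcal E$. We first find a small signed vector $\delta$ with $\nu_\delta=f_0-f_1$ on $\mathcal X$.

A *literal* asserts that a given element is present, or that it is absent. For each $X\in\mathcal X$, choose a longest sequence of literals true on $X$ such that each literal retains at most half of the members of $\mathcal X$ satisfying its predecessors. Its length is at most $h$. Let $\chi_X$ be the indicator of its conjunction.

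Suppose $X'\in\mathcal X\setminus\{X\}$ satisfies $\chi_X$. Take an element on which $X$ and $X'$ differ. One of its two literals retains at most half of the remaining sets. By maximality, it is not the literal true on $X$. Hence $X'$ has a strictly longer sequence.

The matrix $(\chi_X(X'))$ is therefore the identity plus a zero-one matrix whose $(h+1)$st power vanishes. Its inverse has absolute row sums at most $\sum_{j\le h}(q-1)^j\le q^h$. So on $\mathcal X$, the function $f_0-f_1$ is a combination of the $\chi_X$ with coefficients of magnitude at most $q^h\zeta$.

Each $\chi_X$ expands into the functions $S\mapsto\mathbf 1[S\cap C=\varnothing]$, $|C|\le h$, with coefficients in $\{0,\pm1\}$. The combination vanishes at $\varnothing$. It therefore equals $\nu_\delta$ for some $\delta=\delta(\mathcal X)$ with $\|\delta\|_\infty\le q^{h+1}\zeta$.

Now take the vectors $\theta$ that produce a transcript in $\mathcal E$ under $f_0+\nu_\theta$ and whose coordinates are all at least $q^{h+1}\zeta$ from the boundary of the cube. Map each to $\theta+\delta(\mathcal X)$. The image produces the same transcript under $f_1$. This transcript determines $\delta(\mathcal X)$, so the map is injective. It is a translation on each of finitely many parts, so it preserves volume. The excluded boundary has probability at most $2|\mathcal C|q^{h+1}\zeta N^{h+1}=\zeta N^{O(\log N)}$. ∎

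**Proof of Lemma 6.2.** Fix $j<L$. Let $w$ be the node at depth $j+1$ on the path to the random leaf, and let $v$ be its parent. Call a query *late* if it follows the first insertion from $\mathcal B_w$.

Run the algorithm until the time of the leaf. Abort if it would reach $N^2$ queries in total or exceed $n_j/\sqrt d$ late queries. The $d^j$ nodes at depth $j+1$ have disjoint lifetimes, so the expected number of late queries is at most

$$d^{1/4}N/d^j=O(n_jd^{-3/4}).$$

By Markov's inequality, the run aborts with probability $o(1)$.

Now fix the leaf, the algorithm's random bits, and all hidden labels except $o(w)$. Let $f_c$ be $f_o$ with $o(w)=c$. Define $f_\bot$ by replacing $\xi_{o(w)}$ in the definition of $Y_w$ with a new independent Bernoulli$(p_j)$ variable.

Put $M=\lceil d^{1/4}\rceil$. In a transcript, call $c\in\mathcal B_v$ *exposed* if one of the following holds:

- it is the hidden label of a sibling of $w$;
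- it occurs in the final output;
- it occurs in a late query containing fewer than $M$ labels of $\mathcal B_v$.

Since $n_j\ge d^2$, every transcript exposes at most $d+k_0+Mn_j/\sqrt d=o(n_j)$ labels.

Suppose $c$ is not exposed, and let $X$ be a query. If $X$ is not late, it has no elements from the subtree of $w$, so $f_c(X)=f_\bot(X)$. If $X$ avoids label $c$, equality also holds, because $\xi_c$ affects $f_c(X)$ only through $Y_w$.

Otherwise $X$ contains at least $M$ labels of $\mathcal B_v$. The two functions can then differ only at points of $Y_v$ covered by fewer than $r$ of those labels. Thus

$$|f_c(X)-f_\bot(X)|\le r\Pr[\mathrm{Binomial}(M,p_j)<r]=e^{-\Omega(M)}.$$

Apply Lemma B.1 to the transcripts in which $c$ is not exposed, and average over $c$. The run under $f_\bot+\nu_\theta$ does not depend on $c$, and $e^{-\Omega(M)}N^{O(\log N)}=o(1)$. Hence $o(w)$ is exposed in the actual run with probability $o(1)$. A union bound over $j$ and the abort events completes the proof. ∎

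### B.6 The Profit Gap

**Proof of Lemma 6.1.** We have $\mu(Y_{v_j})=a_j$. For $j<L$, label $o(v_{j+1})$ covers $Y_{v_j}\setminus Y_{v_{j+1}}$. Any label of the leaf covers a subset of $Y_{v_L}$ of measure $a_L-a_{L+1}$. This proves the first claim.

The variables $\xi_c$ of the labels in $S$ are independent of the nested events $Y_{v_j}$. We may represent these events as $\{x\le a_j\}$ for $x$ uniform on $[0,1]$. Given $x$, a label at depth $j$ with $a_j\ge x$ that is used $s$ times contributes $s\xi_c$ to the coverage count.

By concavity of $\min\{r,\cdot\}$, replacing $s\xi_c$ by a sum of $s$ independent copies of $\xi_c$ does not decrease the expectation. Each copy is stochastically dominated by Poisson$(\lambda_j)$, since $p_j=1-e^{-\lambda_j}$. The conditional expectation is therefore at most $g(u(x))$. ∎

**Proof of Theorem 6.3.** Put $p=r+1$ and $q=(r+1)/r$, so that $1/p+1/q=1$. For $0\le y\le1/2$, define

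$$\kappa(y)=\max_{u\ge0}\{g(u)-(1-y)u\}.$$

The maximizer $z(y)$ solves $\Pr[\mathrm{Poisson}(z(y))\ge r]=y$ and is continuous in $y$. We have $\kappa'(y)=z(y)\sim(r!\,y)^{1/r}$ as $y\to0$. Hence $\kappa(y)\sim C_ry^q$ for a constant $C_r>0$.

Let $\Theta>pq$, $a_*=e^{-\Theta}$, and $0<\delta\le a_*/2$. Define $y(x)=\delta x^{-1/q}$ on $[a_*,1]$ and $y(x)=0$ below $a_*$. For $a\ge a_*$, its running average is

$$\bar y(a)=\frac1a\int_0^ay(x)\,dx=p\delta a^{-1/q}\big(1-(a_*/a)^{1/p}\big).$$

Direct integration and $(1-s)^q\ge1-qs$ give

$$\int_0^1y^q=\delta^q\Theta,\qquad \int_{a_*}^1\bar y^q\ge(p\delta)^q(\Theta-pq).$$

Choose $\Theta$ large and then $\delta$ small. By the asymptotics of $\kappa$,

$$\int_0^1\kappa(y(x))\,dx<\big(p^{-q}+\epsilon/2\big)\int_{a_*}^1\kappa(\bar y(a))\,da.\tag{10}$$

Use the construction with $\lambda=\Theta/L$, $a_j=e^{-(j-1)\lambda}$, and

$$\ell^{(j)}=\lambda\int_0^{a_j}(1-y(x))\,dx>0.$$

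In the notation of Lemma 6.1, a set has cost $\int_0^1(1-y)u$. Every uninformed set therefore has profit at most $\int_0^1\kappa(y)+1/N$.

To bound $P_t$ from below, take the disjoint labels of Lemma 6.1. Spread intensity $z_j=z(\bar y(a_j))$ equally over the $D$ elements of the label at depth $j$. As $D\to\infty$, the number of sampled copies tends to Poisson$(z_j)$. The value of $\Pi$ under $f_o\le f$ thus tends to

$$\sum_{j=1}^La_j\Big((1-e^{-\lambda})g(z_j)-\lambda(1-\bar y(a_j))z_j\Big).$$

As $L\to\infty$, this sum tends to $\int_{a_*}^1\kappa(\bar y)$.

Fix $L$ and then $D$ large, and take $k_0\ge\sum_jz_j$. By (10), there is a constant $P>0$ such that $P_t\ge P$ at every leaf and $\int_0^1\kappa(y)<(p^{-q}+\epsilon/2)P$.

Also take $k_0\ge(r+1)/\min_j\ell^{(j)}$. Outputs with more than $k_0$ elements then have negative profit and may be replaced by $\varnothing$.

Let $d=\lfloor(n/2D)^{1/L}\rfloor$. If the expected amortized complexity is at most $d^{1/4}$, Lemma 6.2 bounds the expected profit at a random leaf by $(p^{-q}+\epsilon/2)P+o(1)$. For large $n$, this contradicts the assumed guarantee on some fixed instance at some fixed time. The theorem follows with $\gamma=1/(5L)$. ∎

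**Proof of Corollary 6.4.** Take $r=D=1$, $L=k$, zero costs, and

$$a_j^2=1-(j-1)(1-a_*^2)/k$$

for a small constant $a_*>0$. The disjoint labels give optimum at least $1-a_*$. Moreover,

$$\frac{\lambda_ja_j^2}{2}\le\frac{a_j^2}{4ka_{j+1}^2}\le\frac1{4k}\Big(1+\frac1{ka_*^2}\Big).$$

For $0<x\le1$, we have $1-e^{-u}\le1-x+x\ln x+xu$. By Lemma 6.1, an uninformed set of size at most $k$ therefore satisfies

$$f_o(S)\le\frac14+\sum_js_j\frac{\lambda_ja_j^2}{2}\le\frac12+\frac1{4ka_*^2}.$$

Choose $a_*$ small and then $k$ large, and apply Lemma 6.2 as in the preceding proof. ∎
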